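\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Cl}{\mathscr{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bu}{\bar u}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf No-gap second order conditions for quantum stochastic\\ bang-bang controls with operator bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\quad
We study a system driven by fermion Brownian motion whose control enters the drift additively and is an observable subject to $-1\le u\le 1$. At a bang-bang extremal, the known second order necessary condition has no direction to test. We find the quadratic form that replaces it, assuming that the switching operator is H\"older continuous in norm and loses invertibility only at finitely many transversal crossings. The form is nonnegative if the extremal is locally optimal. Under an additional locality assumption on the data, it gives the exact constant of quadratic growth. The classical switching-time term becomes a Kubo--Mori inner product, and it vanishes on variations that couple an upward crossing to a downward one. As a result, an arbitrarily small concave term in the cost can destroy the optimality of a transversal switch.

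\section{Introduction}

We work in the quantum probability space $(\Lambda(\mathscr H),\Cl,m)$ of the It\^o--Clifford theory \cite{BSW1,BSW2}. Here $\Lambda(\mathscr H)$ is the antisymmetric Fock space over $\mathscr H=L^2(\mathbb R^+)$, the von Neumann algebra $\Cl$ is generated by the fields $\Psi(f)$, and the vacuum state $m$ is a faithful normal trace. For real $f$, the field $\Psi(f)$ is self-adjoint and $\Psi(f)^2=\|f\|^2$. The fields supported in $[0,t]$ generate a subalgebra $\Cl_t$, which is a factor, and $W(t)=\Psi(\chi_{[0,t]})$ is the fermion Brownian motion.

Write $\|a\|_p=m(|a|^p)^{1/p}$, and write $\|a\|_\infty$ for the operator norm. Fix $0\le t_0<T$. We regard $H_t=L^2(\Cl_t)$ and $H=H_T$ as real Hilbert spaces with $\langle a,b\rangle={\rm Re}\,m(a^*b)$, so operators and derivatives on $H$ are real linear. The conditional expectation $E_t:H\to H_t$ is strongly continuous in $t$. A process $f$ is adapted if $f(t)\in H_t$ a.e., and $L^r_{\mathbb A}$ denotes the adapted part of $L^r(t_0,T;H)$.

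Consider the control system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&dx(t)=\{D(t,x(t))+B(t)u(t)\}dt+F(t,x(t))dW(t)+dW(t)G(t,x(t)),\quad\text{in }[t_0,T],\\
&x(t_0)=x_0\in H_{t_0},
\end{aligned}
\right.
\end{equation}
with cost functional and admissible controls
\[
\J(u)=\int_{t_0}^TL(t,x(t))dt+g(x(T)),\qquad
\mathcal U=\{u\in L^2_{\mathbb A}:\ u(t)=u(t)^*,\ -1\le u(t)\le1\ \text{a.e.}\}.
\]
\textbf{Problem (QBP).} Minimize $\J$ over $\mathcal U$.

\medskip
Wang and Wang studied the maximum principle for fermion systems in \cite{WW1,WW2}. In \cite{WW3} they gave a second order necessary condition for closed convex control sets, with the control in both drift and diffusion. It tests those admissible $u$ for which $\int\langle\mathbb H_u,u-\bu\rangle dt=0$, where $\mathbb H$ is the Hamiltonian. In Problem (QBP), $\varphi=\mathbb H_u$ is a self-adjoint process, which we call the \emph{switching operator}. If it is invertible for a.e.\ $t$, the extremal is the bang-bang control $\bu=\sgn\varphi$, and the only control tested is $\bu$ itself. We ask what the second order condition is in this case. In particular, what does it mean to vary a switching time when the control is an operator?

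For scalar controls of ordinary differential equations the answer is classical. One moves the switching times $t_k$. A move that changes $\int u\,dt$ by $\xi$ adds $\frac12|\dot\varphi(t_k)|\xi^2$ to the second variation; see Agrachev, Stefani and Zezza \cite{ASZ} and Osmolovskii and Maurer \cite{OM}. Poggiolini and Spadini \cite{PS} allowed two scalar controls to switch at once. Christof and Wachsmuth \cite{CW} obtained abstract no-gap conditions from a curvature functional, and computed that functional for scalar bang-bang controls. For controls in a Euclidean ball, Agrachev and Biolo \cite{AB} proved the optimality of certain broken extremals, and Caillau, F\'ejoz, Orieux and Roussarie \cite{CFOR} found logarithmic singularities in the extremal flow. For static problems, the curvature of a matrix inequality is known from semidefinite programming \cite{Sh}. To our knowledge, the cost of varying a switch under an operator inequality has not been computed, even for matrices.

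We compute it when $\varphi$ is H\"older continuous in norm and an isolated part of its spectrum crosses zero transversally at finitely many times $t_k$. The velocity of the crossing is then a self-adjoint operator $\Gamma_k$, with positive and negative parts $\Gamma_k^\pm$. The second variation must be augmented by
\[
\int_{t_0}^Tm(|\varphi|v^2)\,dt+\frac12\sum_k\sum_\pm\int_0^1m\big((\Gamma_k^\pm)^\tau\,\xi_k\,(\Gamma_k^\pm)^{1-\tau}\,\xi_k\big)\,d\tau ,
\]
where $v(t)$ is an infinitesimal rotation of $\bu(t)$ and $\xi_k$ is an impulse on the kernel of $\varphi(t_k)$. Theorem \ref{main} shows that the augmented form is nonnegative if $\bu$ is locally optimal. Under the locality assumption (H4) below, it also shows that the coercivity constant of the form equals the constant of quadratic growth of $\J$. No compactness or weak lower semicontinuity of the second variation is assumed.

The first term above corresponds to the curvature term of \cite{Sh}. The second differs from the scalar formula in two ways. It involves the logarithmic mean of two crossing speeds, whereas moving the switching time by an operator gives their arithmetic mean, which is larger. Thus a test by switching times can accept a control that is not locally optimal. Moreover, an impulse that couples $\Gamma_k^+$ to $\Gamma_k^-$ costs nothing, however fast the crossing is. This yields a sign condition on the second order adjoint process at $t_k$.

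Finitely many crossings are compatible with noise in $\varphi$, because $W(t)$ has spectrum $\{\pm\sqrt t\}$; see Example \ref{ex}. We do not treat controlled diffusion terms, state-dependent $B$, or continuous spectrum passing through zero during a whole time interval.

The proof has three ingredients. A model problem at one crossing is solved with the operator layer cake formula of Cheng and Liu \cite{CL}. An arbitrary nearby control is then split into a rotation, impulses and a negligible remainder. The impulses obtained in this way depend on the noise just after $t_k$, and an automorphism of the field moves that dependence into the past.

Section \ref{pre} contains the assumptions and the expansion of the cost. Section \ref{res} contains the theorem, its pointwise consequences and an explicitly solvable example.

\section{Preliminaries}\label{pre}

The letters $c,C$ denote positive constants that depend only on the data and on the reference control. We assume the following.
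\begin{description}
\item[(H1)] The maps $D,F,G:[t_0,T]\times H\to H$, $L:[t_0,T]\times H\to\mathbb R$ and $g:H\to\mathbb R$ are measurable in $t$ and of class $C^2$ in $x$, with bounded second derivatives. The maps $D,F,G$ send $\{t\}\times H_t$ into $H_t$ and have bounded first derivatives. At $x=0$, the maps $D,F,G,L,L_x$ are bounded in $t$.
\item[(H2)] $B\in C^1([t_0,T];\mathcal L(H))$, and $B(t)$ and $\dot B(t)$ leave $H_t$ invariant.
\end{description}
Let $\Upsilon$ be the parity automorphism, $\Upsilon\Psi(f)=-\Psi(f)$. The noise in \eqref{sys} equals $\Sigma\,dW$, where $\Sigma=F+\Upsilon G$. We use the isometry $\|\int f\,dW\|_2^2=\int\|f\|_2^2dt$ for $f\in L^2_{\mathbb A}$ \cite{BSW1}. By Picard iteration, it gives a unique continuous adapted solution of \eqref{sys} and of the linear equations below \cite{BSW2}.

Fix $\bu\in\mathcal U$ with state $\bar x$. Derivatives written without a state argument are evaluated along $\bar x$. For $\mu,\nu\in L^2_{\mathbb A}$, let $\phi$ solve
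\begin{equation}\label{lin}
d\phi=(D_x\phi+\mu)dt+(\Sigma_x\phi+\nu)dW,\qquad\phi(t_0)=0 .
\end{equation}
By the Riesz theorem there are unique $y,Y\in L^2_{\mathbb A}$ such that, for all $\mu$ and $\nu$,
\begin{equation}\label{dual}
\langle g_x,\phi(T)\rangle+\int_{t_0}^T\langle L_x,\phi\rangle dt=-\int_{t_0}^T\{\langle y,\mu\rangle+\langle Y,\nu\rangle\}dt .
\end{equation}
This is the first order adjoint equation of \cite{WW1,WW3} in transposed form. Put
\[
\mathbb H(t,x,u)=\langle y(t),D(t,x)+B(t)u\rangle+\langle Y(t),\Sigma(t,x)\rangle-L(t,x).
\]
The switching operator $\varphi(t)$ is the self-adjoint element of $H_t$ such that $m(\varphi(t)h)=\langle y(t),B(t)h\rangle$ for all self-adjoint $h\in H_t$. The next assumption says that $\bu$ is a regular bang-bang extremal. In it, $\alpha\in(0,\frac12]$ is fixed.
\begin{description}
\item[(H3)] The process $\varphi$ takes values in $\Cl$ and is $\alpha$-H\"older continuous for $\|\cdot\|_\infty$. It is invertible except at times $t_1<\dots<t_N$ in $(t_0,T)$, and $\bu=\sgn\varphi$. Zero is an isolated point of the spectrum of each $\varphi(t_k)$. For $t$ near $t_k$, let $p(t)$ be the spectral projection of $\varphi(t)$ for a fixed small interval around zero, so that $p_k=p(t_k)$ projects onto $\ker\varphi(t_k)$. There is an invertible element $\Gamma_k$ of $p_k\Cl_{t_k}p_k$ such that
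\[
\Gamma(t):=\frac{\varphi(t)p(t)}{t-t_k}\quad\text{satisfies}\quad\|\Gamma(t)-\Gamma_k\|_\infty\le C|t-t_k|^\alpha .
\]
\end{description}

Let $d(t)=\min_k|t-t_k|$, with $d\equiv1$ if $N=0$, and fix a small $r_0>0$. Set $\Gamma(t_k)=\Gamma_k$, and set $p(t)=\Gamma(t)=0$ when $d(t)\ge r_0$. Put $\Theta=\varphi(1-p)$. Denote by $p^\pm$ and $q^\pm$ the spectral projections of $\Gamma$ and $\Theta$, respectively, for the open positive and negative half-lines. Finally, put $\Gamma^\pm=|\Gamma|p^\pm$ and $\Theta^\pm=|\Theta|q^\pm$. A subscript $k$ means evaluation at $t_k$.

If $f$ is holomorphic near a compact set containing the spectra of two self-adjoint operators $A$ and $A'$, then Cauchy's formula gives
\begin{equation}\label{holo}
\|f(A)-f(A')\|_\infty\le C_f\|A-A'\|_\infty .
\end{equation}
Hence $p(t)\to p_k$ in norm as $t\to t_k$, and $\Gamma(t)+1-p(t)$ tends to an invertible operator. It follows that the spectra of all $\Gamma(t)$ and $\Theta(t)$ lie in one set $\{0\}\cup\{c\le|\lambda|\le C\}$. Therefore $p^++p^-=p$, $q^++q^-=1-p$, and
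\begin{equation}\label{blocks}
|\varphi|=d\,(\Gamma^++\Gamma^-)+\Theta^++\Theta^-,\qquad\Gamma^\pm\ge c\,p^\pm,\qquad\Theta^\pm\ge c\,q^\pm .
\end{equation}
For $0<|t-t_k|<r_0$ we also have, using \eqref{holo},
\begin{equation}\label{near}
\bu(t)p^\pm(t)=\pm\sgn(t-t_k)\,p^\pm(t),\qquad
\|p^\pm(t)-p_k^\pm\|_\infty+\|\Gamma^\pm(t)-\Gamma_k^\pm\|_\infty\le C|t-t_k|^\alpha .
\end{equation}

As in Goh's transformation (see \cite{ABDL}), we measure a change of control by its primitive. Let $\X=L^4(t_0,T;H)\times H$. We write its elements as $V=(V(\cdot),V(T))$ and use the norm $\|V\|_\X=\|V\|_{L^4(t_0,T;H)}+\|V(T)\|_2$. For $u\in\mathcal U$, put $\delta u=u-\bu$ and
\[
V_u(t)=\int_{t_0}^t\delta u\,ds,\qquad\rho(u)=\sup_t\|V_u(t)\|_\infty,\qquad\Delta(u)=-\int_{t_0}^Tm(\varphi\,\delta u)\,dt .
\]

\begin{defn}
The control $\bu$ is \emph{locally optimal} if $\J(u)\ge\J(\bu)$ for all $u\in\mathcal U$ with $\rho(u)$ small enough. It has \emph{quadratic growth} if, for some $c>0$, we have $\J(u)\ge\J(\bu)+c\|V_u\|_\X^2$ for all $u\in\mathcal U$ with $\rho(u)$ small enough.
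\end{defn}

For adapted $f\in\X$, consider the equation
\begin{equation}\label{zeq}
z(t)=f(t)+\int_{t_0}^tD_xz\,ds+\int_{t_0}^t\Sigma_xz\,dW\qquad\text{for a.e. $t$ and for $t=T$.}
\end{equation}
Since $z-f$ solves an equation of the form \eqref{lin}, there is a unique adapted solution, and $\|z\|_\X\le C\|f\|_\X$. For adapted $V\in\X$, let $z=z[V]$ be the solution with $f(t)=B(t)V(t)-\int_{t_0}^t\dot BV\,ds$. The second variation is
\[
\Q(V)=\langle g_{xx}z(T),z(T)\rangle-\int_{t_0}^T\langle\mathbb H_{xx}(t)z(t),z(t)\rangle\,dt .
\]
It is a bounded quadratic form, because $\|\mathbb H_{xx}(t)\|\le C(1+\|y(t)\|_2+\|Y(t)\|_2)$ is square integrable.

\begin{lem}\label{expand}
Under \textbf{(H1)} and \textbf{(H2)}, as $\rho(u)\to0$,
\[
2\{\J(u)-\J(\bu)\}=2\Delta(u)+\Q(V_u)+o(\|V_u\|_\X^2).
\]
\end{lem}
\begin{proof}
Let $\delta x=x-\bar x$. We have $\int_{t_0}^tB\delta u\,ds=B(t)V_u(t)-\int_{t_0}^t\dot BV_u\,ds$. The isometry and Gronwall's inequality therefore give
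\[
\|\delta x\|_\X\le C\|V_u\|_\X,\qquad\sup_t\|\delta x(t)\|_2\le C\rho(u).
\]
For a function $\Phi$ of the state, write $\mathcal R_\Phi=\Phi(x)-\Phi(\bar x)-\Phi_x\delta x$. Then $\delta x$ solves \eqref{lin} with $\mu=B\delta u+\mathcal R_D$ and $\nu=\mathcal R_\Sigma$. By \eqref{dual},
\[
\J(u)-\J(\bu)=\Delta(u)+\mathcal R_g-\int_{t_0}^T\mathcal R_{\mathbb H}\,dt .
\]
Since $\|\mathcal R_D\|_2+\|\mathcal R_\Sigma\|_2\le C\rho(u)\|\delta x\|_2$, we have $\|\delta x-z[V_u]\|_\X\le C\rho(u)\|V_u\|_\X$. By dominated convergence, the oscillation of $\mathbb H_{xx}(t,\cdot)$ on the ball of radius $C\rho(u)$ around $\bar x(t)$ tends to zero in $L^2(t_0,T)$. Taylor's formula and H\"older's inequality now give the result.
\end{proof}

The last assumption is needed only for sufficiency. For small $r>0$, let $\theta_r$ be the homeomorphism of $[0,T]$ that is the identity outside $Z_r=\bigcup_k(t_k-2r,t_k+2r)$, sends $t_k+r$ to $t_k$, and is affine on $[t_k-2r,t_k+r]$ and on $[t_k+r,t_k+2r]$. Define a unitary $O_r$ on $L^2(0,T)$ by $(O_rf)\circ\theta_r=f/\sqrt{\theta_r'}$. Its second quantization implements a trace-preserving automorphism $\sigma_r$ of $\Cl_T$ with $\sigma_r\Psi(f)=\Psi(O_rf)$. This automorphism extends to a unitary on $H$, tends strongly to the identity as $r\to0$, and satisfies
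\begin{equation}\label{past}
\sigma_r\Cl_t\subset\Cl_t\quad\text{for all }t,\qquad\sigma_r\Cl_{t_k+r}=\Cl_{t_k}.
\end{equation}
Call $A\in\mathcal L(H)$ \emph{tame} if $\|A\sigma_r-\sigma_rA\|\to0$ as $r\to0$.
\begin{description}
\item[(H4)] The operator $g_{xx}$ is tame, and so are $B(t)$, $\dot B(t)$, $D_x(t)$, $\Sigma_x(t)$ and $\mathbb H_{xx}(t)$ for a.e.\ $t$. Moreover, $\sup_t\|\sigma_r\varphi(t)-\varphi(t)\|_\infty\le Cr^\alpha$.
\end{description}
Tame operators form a norm-closed algebra. It contains the compact operators, $\Upsilon$, the map $x\mapsto x^*$, and left and right multiplication by any polynomial in the fields. The condition on $\varphi$ holds, for instance, if $\varphi(t)$ is a polynomial of fixed degree, with bounded coefficients, in finitely many fields whose test functions are uniformly bounded. Remark \ref{needed} shows that (H4) cannot be omitted from the sufficient condition.

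\begin{lem}\label{shift}
Let \textbf{(H1)--(H4)} hold, and put $\kappa=\alpha^2/2$.
\begin{itemize}
\item[\rm(i)] As $r\to0$, we have $|\Q(\sigma_rV)-\Q(V)|\le o(1)\|V\|_\X^2$, uniformly over adapted $V\in\X$.
\item[\rm(ii)] If $A$ is one of $p^\pm(t)$, $q^\pm(t)$, $\Theta^\pm(t)$ or $\Gamma^\pm(t)^\tau$ with $0<\tau\le1$, then $\|\sigma_rA-A\|_\infty\le Cr^\kappa$.
\end{itemize}
\end{lem}
\begin{proof}
(i) By \eqref{past}, $\sigma_r$ preserves adaptedness. It also fixes the increments of $W$ over intervals disjoint from $Z_r$. Hence, for $f\in L^4_{\mathbb A}$,
\[
\Big\|\sigma_r\int_{t_0}^tf\,dW-\int_{t_0}^t(\sigma_rf)\,dW\Big\|_2\le2\Big(\int_{Z_r}\|f\|_2^2\,ds\Big)^{1/2}\le Cr^{1/4}\|f\|_{L^4}.
\]
By dominated convergence, the norms of the commutators of $\sigma_r$ with $B,\dot B,D_x,\Sigma_x$ tend to zero in $L^4(t_0,T)$. The operator $B(T)$ is tame by continuity. Applying $\sigma_r$ to \eqref{zeq}, we see that $\sigma_rz[V]$ solves the equation for $z[\sigma_rV]$ up to an adapted error of $\X$-norm $o(1)\|V\|_\X$. Thus $\|z[\sigma_rV]-\sigma_rz[V]\|_\X\le o(1)\|V\|_\X$. The claim follows because $\sigma_r$ is unitary, $g_{xx}$ is tame, and the norm of the commutator with $\mathbb H_{xx}$ tends to zero in $L^2(t_0,T)$.

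(ii) Automorphisms preserve spectra and commute with functional calculus. By \eqref{holo} and (H4), $\sigma_r$ moves $\Theta(t)$ and $\varphi(t)p(t)$ by at most $Cr^\alpha$. So it moves $\Gamma(t)$ by at most $Cr^{\alpha/2}$ when $d(t)\ge r^{\alpha/2}$. If $|t-t_k|<r^{\alpha/2}$, then $\Gamma(t)$ is within $Cr^\kappa$ of $\Gamma(t_k+r^{\alpha/2})$, by (H3). Hence $\sigma_r$ moves every $\Gamma(t)$ by at most $Cr^\kappa$. A second use of \eqref{holo}, whose constant is uniform in $\tau$ here, gives (ii).
\end{proof}

\section{Main result}\label{res}

From now on (H1)--(H3) hold. Let $\mathcal V$ be the space of all $w=(v,\xi_1,\dots,\xi_N)$ such that
\[
v=v^*\in L^2_{\mathbb A},\quad v\bu=-\bu v,\qquad\xi_k=\xi_k^*\in p_kH_{t_k}p_k .
\]
The primitive of $w$ is $V_w(t)=\int_{t_0}^tv\,ds+\sum_{t_k\le t}\xi_k$, where $k$ runs from $1$ to $N$. Define
\begin{align}
\beta_k(\xi)&=\sum_\pm\int_0^1m\big((\Gamma_k^\pm)^\tau\,\xi\,(\Gamma_k^\pm)^{1-\tau}\,\xi\big)\,d\tau,\qquad\xi=\xi^*\in H,\notag\\
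K(w)&=\int_{t_0}^Tm(|\varphi|v^2)\,dt+\frac12\sum_{k=1}^N\beta_k(\xi_k),\qquad\Omega(w)=K(w)+\Q(V_w).\label{form}
\end{align}
The forms $\beta_k$ and $K$ are nonnegative, and $\beta_k(\xi)$ depends only on the two blocks $p_k^+\xi p_k^+$ and $p_k^-\xi p_k^-$.

We first solve the model problem for a crossing in one direction. In it the switching operator is $s\Gamma$ and the control is $\sgn(s)(1-a(s))$. We set $\sgn0=0$.

\begin{lem}\label{cell}
Let $\mathcal N=\pi\Cl_t\pi$ for a projection $\pi\in\Cl_t$, and write $1$ for its unit. Let $\Gamma\in\mathcal N$ be positive and invertible, and put $\Lambda\xi=\int_0^1\Gamma^\tau\xi\Gamma^{1-\tau}d\tau$. For every $\xi=\xi^*\in\mathcal N$,
\[
\min_a\int_{\mathbb R}|s|\,m(\Gamma a(s))\,ds=\frac14\,m(\xi\,\Lambda\xi),
\]
where the minimum is over measurable, compactly supported $a:\mathbb R\to\mathcal N$ with $0\le a\le2$ and $-\int\sgn(s)a(s)\,ds=\xi$.
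\end{lem}
\begin{proof}
The map $\Lambda$ is the derivative of $\exp$ at $\log\Gamma$, so $\Lambda^{-1}$ is the derivative of $\log$ at $\Gamma$. We use the identity
\begin{equation}\label{cake}
\int_{\mathbb R}\{\sgn(s\Gamma+\psi)-\sgn s\}\,ds=2\Lambda^{-1}\psi,\qquad\psi=\psi^*\in\mathcal N,
\end{equation}
whose integrand vanishes for large $|s|$. For matrices this is the layer cake theorem of Cheng and Liu \cite[Theorem B.1]{CL}, which is closely related to Frenkel's formula for relative entropy \cite{Fr}. We claim no novelty for it, but we check that it holds in $\mathcal N$.

Let $0<\eps\le1$ and ${\rm Im}\,\zeta\ge0$. The operators $\zeta\Gamma+\psi+i\eps$ and $\zeta\Gamma+i\eps$ have their spectra in the open upper half-plane. Hence
\[
f(\zeta)=\log(\zeta\Gamma+\psi+i\eps)-\log(\zeta\Gamma+i\eps)
\]
is holomorphic near the closed upper half-plane. For large $|\zeta|$ we factor $\zeta$ out of both logarithms and obtain $f(\zeta)=\zeta^{-1}\Lambda^{-1}\psi+O(|\zeta|^{-2})$, uniformly in $\eps$. Cauchy's theorem on a half-disc gives $\int_{-n}^nf(s)\,ds=-i\pi\Lambda^{-1}\psi+O(1/n)$. For self-adjoint $A$, the imaginary part of $\log(A+i\eps)$ is bounded and tends in $L^2$ to $\frac\pi2(1-\sgn A)$ as $\eps\to0$. Taking imaginary parts, and letting $\eps\to0$ and then $n\to\infty$, proves \eqref{cake}.

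Now take $\psi=\frac12\Lambda\xi$. The convex function $\tau\mapsto m(|s\Gamma+\tau\psi|)$ has the subgradient $m(\psi\sgn(s\Gamma+\tau\psi))$. Integrating it over $0\le\tau\le1$ and applying \eqref{cake} to $\tau\psi$, we get
\begin{equation}\label{support}
\int_{\mathbb R}m\big(|s\Gamma+\psi|-(s\Gamma+\psi)\sgn s\big)\,ds=\int_0^1\tau\,m(\psi\xi)\,d\tau=\frac12m(\psi\xi).
\end{equation}
For any competitor $a$, the operator $\omega(s)=\sgn(s)(1-a(s))$ is a self-adjoint contraction. Hence $m((s\Gamma+\psi)\omega(s))\le m(|s\Gamma+\psi|)$, and \eqref{support} gives
\[
m(\psi\xi)-\int_{\mathbb R}|s|\,m(\Gamma a)\,ds=\int_{\mathbb R}m\big((s\Gamma+\psi)(\omega-\sgn s)\big)\,ds\le\frac12m(\psi\xi).
\]
This is the lower bound. Equality holds for $\omega(s)=\sgn(s\Gamma+\psi)$, and the corresponding $a$ is a competitor by \eqref{cake}.
\end{proof}

The form $m(\xi\Lambda\xi)$ is the Kubo--Mori inner product associated with $\Gamma$. It weights the block of $\xi$ between eigenvalues $\gamma$ and $\gamma'$ of $\Gamma$ by their logarithmic mean $(\gamma-\gamma')/\log(\gamma/\gamma')$. By comparison, the shifted switch $\omega(s)=\sgn(s+\xi/2)$ costs $\frac14m(\Gamma\xi^2)$, in which the weight is $(\gamma+\gamma')/2$.

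\begin{thm}\label{main}
Let \textbf{(H1)--(H3)} hold. With the convention $\inf\emptyset=+\infty$, put
\[
c_\J=\liminf_{\substack{\rho(u)\to0\\ u\in\mathcal U\setminus\{\bu\}}}\frac{2\{\J(u)-\J(\bu)\}}{\|V_u\|_\X^2},\qquad
c_\Omega=\inf_{w\in\mathcal V\setminus\{0\}}\frac{\Omega(w)}{\|V_w\|_\X^2}.
\]
\begin{itemize}
\item[\rm(i)] We have $c_\J\le c_\Omega$. In particular, if $\bu$ is locally optimal, then $\Omega\ge0$ on $\mathcal V$.
\item[\rm(ii)] If \textbf{(H4)} also holds, then $c_\J=c_\Omega$. In particular, $\bu$ has quadratic growth if and only if $c_\Omega>0$.
\end{itemize}
\end{thm}

\begin{proof}
Steps 1 and 2 prove (i). Steps 3 to 5 prove the reverse inequality under (H4).

\medskip
\textbf{Step 1.} Call $w\in\mathcal V$ \emph{elementary} if $v$ is bounded for $\|\cdot\|_\infty$ and vanishes near every $t_k$, and each $\xi_k$ is bounded with $p_k^+\xi_kp_k^-=0$. We show that elementary variations are dense in $\mathcal V$ for the norm $K(w)^{1/2}+\|V_w\|_\X$.

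For large $n$, define
\[
v_{k,n}(t)=\frac{p^+(t)\xi_kp^-(t)+p^-(t)\xi_kp^+(t)}{(t-t_k)\log n}\qquad\text{if }n^{-2}<t-t_k<n^{-1},
\]
and $v_{k,n}(t)=0$ otherwise. This process is adapted and self-adjoint, and it anticommutes with $\bu$ by \eqref{near}. It lies in the corner of $p(t)$, where $|\varphi(t)|\le C|t-t_k|$. Therefore
\[
\int_{t_0}^Tm(|\varphi|v_{k,n}^2)\,dt\le\frac{C\|\xi_k\|_2^2}{\log n}\longrightarrow0 .
\]
Put $\xi_k'=p_k^+\xi_kp_k^-+p_k^-\xi_kp_k^+$, so that $\beta_k(\xi_k')=0$. The primitives of $v_{k,n}$ are uniformly bounded in $H$, and by \eqref{near} they converge in $\X$ to $\xi_k'\chi_{[t_k,T]}$. So $w$ is the limit of the variations obtained by adding $v_{k,n}$ to $v$ and subtracting $\xi_k'$ from $\xi_k$, for every $k$.

It remains to approximate in the usual $L^2$ norms. For the rotation, take bounded self-adjoint adapted approximations $h$, replace them by $\frac12(h-\bu h\bu)$, and cut them off near the $t_k$. For the impulses, approximate each diagonal block by bounded self-adjoint elements of $p_k^\pm\Cl_{t_k}p_k^\pm$.

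\medskip
\textbf{Step 2.} Let $w$ be elementary. We realize it by admissible controls $u^\eps$. Let $a_k^\pm(\cdot)$ be a minimizer in Lemma \ref{cell} for the algebra $p_k^\pm\Cl_{t_k}p_k^\pm$, the operator $\Gamma_k^\pm$ and the element $\pm p_k^\pm\xi_kp_k^\pm$. Choose $s_0$ so that all these functions vanish outside $[-s_0,s_0]$. For small $\eps>0$, put
\[
u^\eps(t)=
\begin{cases}
\bu(t)\Big\{1-\sum_\pm p^\pm(t)\,E_t\big(a_k^\pm(s)\big)\,p^\pm(t)\Big\},&t=t_k+\eps s,\ |s|\le s_0,\\[2mm]
\bu(t)\sqrt{1-\eps^2v(t)^2}+\eps v(t),&\text{otherwise.}
\end{cases}
\]
In the first line, the braces contain a self-adjoint contraction that commutes with $\bu(t)$. In the second line, $v\bu=-\bu v$ shows that $u^\eps$ is self-adjoint with square $1$. Thus $u^\eps\in\mathcal U$, and $\rho(u^\eps)=O(\eps)$.

Where the second line applies, $u^\eps-\bu=\eps v-\frac12\eps^2\bu v^2+O(\eps^4)$. Conjugation by $\bu$ shows that $m(\varphi v)=0$. On the interval $|t-t_k|\le\eps s_0$, we use \eqref{near}, the continuity of $E_t$ and dominated convergence to get
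\begin{gather*}
\frac1\eps\int(u^\eps-\bu)\,dt\longrightarrow\sum_\pm\mp\int\sgn(s)\,a_k^\pm(s)\,ds=\xi_k,\\
-\frac1{\eps^2}\int m(\varphi(u^\eps-\bu))\,dt\longrightarrow\sum_\pm\int|s|\,m(\Gamma_k^\pm a_k^\pm(s))\,ds=\frac14\beta_k(\xi_k).
\end{gather*}
Hence $V_{u^\eps}/\eps\to V_w$ in $\X$ and $2\Delta(u^\eps)/\eps^2\to K(w)$. By Lemma \ref{expand},
\[
2\eps^{-2}\{\J(u^\eps)-\J(\bu)\}\longrightarrow\Omega(w).
\]
So $c_\J\le\Omega(w)/\|V_w\|_\X^2$ for every nonzero elementary $w$. By Step 1 this proves (i).

\medskip
\textbf{Step 3.} We decompose an arbitrary $u\in\mathcal U$. Write $\Delta=\Delta(u)$ and
\[
h=\tfrac12(u-\bu u\bu),\qquad a=1-\tfrac12(\bu u+u\bu),\qquad\vartheta(t)=m(|\varphi(t)|a(t)).
\]
Then $\delta u=h-\bu a$, where $h$ anticommutes with $\bu$, $a$ commutes with $\bu$, and $0\le a\le2$. Also $\Delta=\int\vartheta\,dt$. Since $u^2\le1$, we have $(\delta u)^2\le2a$. Averaging this inequality with its conjugate by $\bu$ gives $h^2+a^2\le2a$. Together with \eqref{blocks}, these inequalities imply
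\begin{equation}\label{basic}
m(|\varphi|h^2)\le2\vartheta,\qquad\|(1-p)\delta u\|_2^2\le C\vartheta,\qquad\|\delta u\|_2^2+\|h\|_2^2+\|a\|_1\le C\vartheta/d .
\end{equation}

Fix a small $r>0$. Let $I_k=(t_k-r,t_k+r)$, and let $I$ be the rest of $[t_0,T]$. For $t\in I_k$, write $s=t-t_k$ and $S(t)=p_k^+p^+(t)+p_k^-p^-(t)$. Define $w^0=(v^0,\xi_1^0,\dots,\xi_N^0)$ by
\[
v^0=h\chi_I,\qquad\xi_k^0=\int_{I_k}S\,\delta u\,S^*dt\in p_k\Cl_{t_k+r}p_k .
\]
The impulses need not belong to $\Cl_{t_k}$, but the formulas for $K(w^0)$ and $V_{w^0}$ still make sense. We claim that there is $\eps(r)>0$ such that
\begin{equation}\label{dec}
K(w^0)\le(2+Cr^\alpha)\Delta,\qquad\|V_u-V_{w^0}\|_\X\le Cr^\kappa\sqrt\Delta\qquad\text{if }\rho(u)<\eps(r).
\end{equation}
Here and below, $C$ is independent of $r$ and $u$.

On $I_k$, put $a^\pm=p^\pm ap^\pm$. By \eqref{near}, $p^\pm\delta u\,p^\pm=\mp\sgn(s)a^\pm$, and so
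\[
p_k^\pm\xi_k^0p_k^\pm=\mp\int_{I_k}\sgn(s)\,p_k^\pm a^\pm p_k^\pm\,dt,\qquad0\le p_k^\pm a^\pm p_k^\pm\le2p_k^\pm .
\]
By \eqref{near} and \eqref{blocks},
\[
m(\Gamma_k^\pm a^\pm)\le m(\Gamma^\pm a^\pm)+Cr^\alpha m(a^\pm)\le(1+Cr^\alpha)\,m(\Gamma^\pm a).
\]
Lemma \ref{cell}, applied in the two algebras $p_k^\pm\Cl_Tp_k^\pm$, now yields
\[
\frac14\beta_k(\xi_k^0)\le\sum_\pm\int_{I_k}|s|\,m(\Gamma_k^\pm a^\pm)\,dt\le(1+Cr^\alpha)\int_{I_k}\vartheta\,dt .
\]
Adding the first inequality of \eqref{basic} on $I$ proves the first half of \eqref{dec}.

For the second half, note that $\|S(t)-p(t)\|_\infty\le C|s|^\alpha$. Since $\alpha\le\frac12$, \eqref{basic} gives
\[
\|\delta u-S\delta uS^*\|_2\le2\|(1-p)\delta u\|_2+C|s|^\alpha\|\delta u\|_2\le C|s|^{\alpha-1/2}\vartheta^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{win}
\Big\|\int_{I_k}\delta u\,dt-\xi_k^0\Big\|_2\le Cr^\alpha\sqrt\Delta .
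\end{equation}
On $I$, the part of $\delta u$ that we discarded has the primitive
\[
Z(t)=-\int_{I\cap[t_0,t]}\bu a\,ds=\frac12\int_{I\cap[t_0,t]}(\delta u+\bu\,\delta u\,\bu)\,ds .
\]
The first expression and \eqref{basic} give $\|Z(t)\|_1\le C\Delta/r$. In the second expression, approximate $\bu$, which is norm continuous on the compact set $I$, uniformly by step functions. The integral of $\delta u$ over any interval has operator norm at most $2\rho(u)$, and $\|\delta u\|_\infty\le2$. Hence, for fixed $r$, we have $\sup_t\|Z(t)\|_\infty\to0$ as $\rho(u)\to0$. Since $\|Z\|_2^2\le\|Z\|_1\|Z\|_\infty$, we can choose $\eps(r)$ so that $\|Z(t)\|_2\le r^\alpha\sqrt\Delta$ for all $t$. With \eqref{win}, this gives
\[
\|V_u(t)-V_{w^0}(t)\|_2\le Cr^\alpha\sqrt\Delta,\qquad t\in I .
\]
If $t\in I_k\setminus\{t_k\}$, let $t'$ be the nearer endpoint of $I_k$. Then $V_{w^0}(t)=V_{w^0}(t')$, while \eqref{basic} gives
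\[
\|V_u(t)-V_u(t')\|_2\le C\sqrt{\Delta\log(r/|s|)} .
\]
The $L^4(I_k)$ norm of the right side is at most $Cr^{1/4}\sqrt\Delta$. As $\kappa\le\min\{\alpha,\frac14\}$, this proves \eqref{dec}.

\medskip
\textbf{Step 4.} Assume (H4) and $\rho(u)<\eps(r)$. We replace $w^0$ by an element of $\mathcal V$. Put $\gamma=\Delta+\|V_u\|_\X^2$. By \eqref{basic}, $\int\|v^0\|_2\,dt\le C\sqrt{\Delta\log(1/r)}$. The step function $\sum_k\xi_k^0\chi_{[t_k,T]}$ is $V_{w^0}$ minus the primitive of $v^0$, and its $L^4$ norm controls its jumps. Hence \eqref{dec} gives
\begin{equation}\label{mass}
M:=\int_{t_0}^T\|v^0\|_2\,dt+\sum_k\|\xi_k^0\|_2\le C\sqrt{\gamma\log(1/r)} .
\end{equation}
Write $\sigma=\sigma_r$, and let $\pi_1,\dots,\pi_4$ be the projections $p^\pm(t),q^\pm(t)$. Define
\[
R(t)=\sum_j\pi_j\,\sigma(\pi_j),\qquad v=R\,\sigma(v^0)\,R^*,\qquad\xi_k=p_k\,\sigma(\xi_k^0)\,p_k .
\]
Then $R(t)\in\Cl_t$, $R^*R\le1$ and $R\,\sigma(\bu)=\bu R$. Consequently $v$ anticommutes with $\bu$, and \eqref{past} shows that $w=(v,\xi_1,\dots,\xi_N)$ belongs to $\mathcal V$. By Lemma \ref{shift}(ii), $\|R-1\|_\infty+\|\sigma p_k-p_k\|_\infty\le Cr^\kappa$. The same lemma then gives
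\begin{equation}\label{tr1}
\|V_w-\sigma V_{w^0}\|_\X\le Cr^\kappa M,\qquad\beta_k(\xi_k)=\beta_k(\sigma\xi_k^0)\le\beta_k(\xi_k^0)+Cr^\kappa M^2 .
\end{equation}
By \eqref{blocks}, each $|\varphi|\pi_j$ is a nonnegative scalar multiple of one of the operators $A=\Gamma^\pm,\Theta^\pm$, and $A\ge c\pi_j$. For this $A$,
\[
\sigma(\pi_j)\,A\,\sigma(\pi_j)\le\sigma(A)+Cr^\kappa\sigma(\pi_j)\le(1+Cr^\kappa)\,\sigma(A).
\]
Multiplying by the scalars and summing over $j$ gives $R^*|\varphi|R\le(1+Cr^\kappa)\sigma(|\varphi|)$. Therefore
\begin{equation}\label{tr2}
m(|\varphi|v^2)\le\big\||\varphi|^{1/2}R\,\sigma(v^0)\big\|_2^2\le(1+Cr^\kappa)\,m\big(|\varphi|(v^0)^2\big).
\end{equation}

\medskip
\textbf{Step 5.} Fix a real number $c_1<c_\Omega$. Let $\eta(r)$ denote quantities that are independent of $u$ and tend to zero with $r$. From \eqref{dec} and \eqref{mass}--\eqref{tr2},
\[
K(w)\le2\Delta+\eta(r)\gamma,\qquad\|V_w-\sigma V_u\|_\X\le\eta(r)\sqrt\gamma .
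\]
The form $\Q$ is bounded and $\sigma$ is an isometry of $\X$. So Lemma \ref{shift}(i) gives, for $\rho(u)<\eps(r)$,
\begin{equation}\label{last}
2\Delta+\Q(V_u)-c_1\|V_u\|_\X^2\ge\Omega(w)-c_1\|V_w\|_\X^2-\eta(r)\gamma\ge-\eta(r)\gamma .
\end{equation}
Put $C_1=\|\Q\|+|c_1|$. If $\Delta\ge C_1\|V_u\|_\X^2$, the left side of \eqref{last} is nonnegative. Otherwise $\gamma\le(C_1+1)\|V_u\|_\X^2$. In both cases the left side is at least $-(C_1+1)\eta(r)\|V_u\|_\X^2$. By Lemma \ref{expand}, $c_\J\ge c_1-(C_1+1)\eta(r)$. Letting $r\to0$ and then $c_1\to c_\Omega$ proves (ii).
\end{proof}

We now state the pointwise consequence at a switching time. For $\zeta\in H_t$, let $\phi$ solve $d\phi=D_x\phi\,ds+\Sigma_x\phi\,dW$ on $[t,T]$ with $\phi(t)=\zeta$. Define the symmetric operator $P(t)$ on $H_t$ by
\[
\langle P(t)\zeta,\zeta\rangle=-\langle g_{xx}\phi(T),\phi(T)\rangle+\int_t^T\langle\mathbb H_{xx}\phi,\phi\rangle\,ds .
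\]
This identity also determines the first component of the relaxed transposition solution in \cite{WW2,WW3}.

\begin{cor}\label{point}
Let \textbf{(H1)--(H3)} hold and let $\bu$ be locally optimal. For every $k$ and every self-adjoint $\xi\in p_kH_{t_k}p_k$,
\begin{equation}\label{pw}
\langle P(t_k)B(t_k)\xi,B(t_k)\xi\rangle\le\tfrac12\beta_k(\xi).
\end{equation}
In particular, the left side is nonpositive whenever $\xi$ anticommutes with $\sgn\Gamma_k$. If the left side is positive for all nonzero self-adjoint $\xi\in p_kH_{t_k}p_k$, then $\Gamma_k\ge0$ or $\Gamma_k\le0$, and $\varphi$ cannot be odd throughout a neighbourhood of $t_k$.
\end{cor}
\begin{proof}
Apply Theorem \ref{main}(i) to the variation consisting of the single impulse $\xi$ at $t_k$. This gives \eqref{pw}. If $\xi$ anticommutes with $p_k^+-p_k^-$, its diagonal blocks vanish, so $\beta_k(\xi)=0$.

Suppose that $p_k^+$ and $p_k^-$ are both nonzero. Since $\Cl_{t_k}$ is a factor, there is a nonzero $A\in p_k^+\Cl_{t_k}p_k^-$. Then $\xi=A+A^*$ is nonzero and makes the left side of \eqref{pw} nonpositive. Finally, if $\Upsilon\varphi=-\varphi$ near $t_k$, then $\Upsilon p_k^+=p_k^-$, so both projections are nonzero.
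\end{proof}

\begin{exa}\label{ex}
Let $[t_0,T]=[1,3]$ and $e=\Psi(\chi_{[0,1/2]}-\chi_{(1/2,1]})\in\Cl_1$. Then $e^2=1$, and $e$ anticommutes with $W(t)$ for $t\ge1$. Fix $\lambda\ge0$ and $b\ge0$ with $b^2\notin\{1,2,3\}$. Take $L=0$ and
\[
dx=(t-2+i)u\,dt+dW,\quad x(1)=0,\qquad g(x)=-\langle b+W(3),x\rangle-\frac\lambda2\langle ie,x\rangle^2 .
\]
A direct computation gives
\[
\J(u)=-2-\int_1^3m(\varphi u)\,dt-\frac\lambda2\Big(\int_1^3m(eu)\,dt\Big)^2,\qquad\varphi(t)=(t-2)(b+W(t)).
\]
The control $\bu=\sgn\varphi$ lies in the span of $1$ and $W(t)$, so $m(e\bu)=0$. Hence $\varphi$ is its switching operator for every $\lambda$. For $\lambda=0$, the control $\bu$ is the unique global minimizer.

The eigenvalues of $\varphi(t)$ are $(t-2)(b\pm\sqrt t)$, and $\|W(t)-W(s)\|_\infty=|t-s|^{1/2}$. There is a crossing at $t=2$, with $p=1$ and $\Gamma=b+W(2)$. If $1<b^2<3$, the noise produces another at $t=b^2$, with $p=\frac12(1-W(b^2)/b)$ and $\Gamma=\frac{2-b^2}{2b}\,p$. Assumptions (H1)--(H4) hold with $\alpha=\frac12$, and
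\[
\Omega(w)=K(w)-\lambda\,m(eV_w(3))^2 .
\]

\emph{The case $b^2>2$.} At $t=2$ we have $e\Gamma=(b-W(2))e$. Hence $\Lambda e=\ell e$, where $\ell$ is the logarithmic mean of $b+\sqrt2$ and $b-\sqrt2$. At $t=b^2$ we have $pep=0$. Nonzero rotations exist only for $t>b^2$. There $e$ is an allowed direction, and $m(|\varphi|v^2)=(t-2)\sqrt t\,\|v\|_2^2$. Both crossings are definite, so $K(w)\ge c\|V_w\|_\X^2$. The Cauchy--Schwarz inequality gives
\[
\frac1{\lambda_*}:=\sup_{w\ne0}\frac{m(eV_w(3))^2}{K(w)}=\frac1{\sqrt2}\log\frac{b+\sqrt2}{b-\sqrt2}+\int_{\min\{b^2,3\}}^3\frac{dt}{(t-2)\sqrt t}.
\]
By Theorem \ref{main}, $\bu$ has quadratic growth exactly when $\lambda<\lambda_*$, and it is not locally optimal when $\lambda>\lambda_*$.

If $b^2>3$, then $\bu=\sgn(t-2)$ and $\lambda_*=\ell/2<b/2$. Shifting the switching time by an operator leads instead to the form $\frac12m(\Gamma\xi^2)-\lambda\,m(e\xi)^2$. Since $\Gamma e+e\Gamma=2be$, that form is coercive for all $\lambda<b/2$. For $\ell/2<\lambda<b/2$ it therefore accepts a control that is not locally optimal.

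\emph{The case $b^2<2$.} Now $e$ anticommutes with $\sgn\Gamma=W(2)/\sqrt2$ at $t=2$, and the impulse $e$ gives $\Omega=-\lambda$. Thus $\bu$ fails to be locally optimal for every $\lambda>0$, although all its crossings are transversal.

For $b=0$ the problem can be solved completely. Use $\frac\lambda2X^2=\max_{\mu\in\mathbb R}(\mu X-\frac{\mu^2}{2\lambda})$ and $((t-2)W(t)+\mu e)^2=t(t-2)^2+\mu^2$. Optimizing first in $u$ gives
\[
\min_{\mathcal U}\J=-2-\max_\mu\Big\{\int_1^3\sqrt{t(t-2)^2+\mu^2}\,dt-\frac{\mu^2}{2\lambda}\Big\}.
\]
The expression in braces is strictly concave in $\mu^2$ and has infinite slope at $\mu^2=0$. So there are exactly two optimal controls, namely
\[
u(t)=\frac{(t-2)W(t)\pm\mu e}{\sqrt{t(t-2)^2+\mu^2}},\qquad\text{where $\mu>0$ solves}\quad\int_1^3\frac{dt}{\sqrt{t(t-2)^2+\mu^2}}=\frac1\lambda .
\]
Both are norm continuous, so the switch has disappeared. The last integral is $\sqrt2\log(1/\mu)+O(1)$ as $\mu\to0$. Hence $\mu$ is of order $\exp(-1/(\sqrt2\lambda))$ as $\lambda\to0$. The equation for $\mu$ has the form of the gap equation of superconductivity \cite{BCS}.
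\end{exa}

\begin{rem}\label{needed}
Part (ii) of Theorem \ref{main} fails without (H4). Keep the system of Example \ref{ex} and take
\[
g(x)=-\langle1,x\rangle-\frac\lambda8\,\|(1-E_2)(x-x^*)\|_2^2 .
\]
The control $\bu=\sgn(t-2)$ has $\varphi(t)=t-2$ and satisfies (H1)--(H3). The only variations are impulses $\xi\in H_2$, and $\Omega=\frac12\|\xi\|_2^2$, so $c_\Omega>0$. Now replace $\bu$ on $(2+\eps,2+2\eps)$ by $(W(2+\eps)-W(2))/\sqrt\eps$. The cost changes by $\frac12(3-\lambda)\eps^2$, so $\bu$ is not locally optimal for $\lambda>3$. This cost distinguishes the noise just after the switch from the noise just before it, which (H4) excludes.
\end{rem}

\end{document}
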